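# Uncertifiable Generalization of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the success of stochastic gradient descent (SGD) in stochastic convex optimization can be deduced from the training set and the solution it returns. Koren, Livni, Mansour and Sherman showed that adding a generalization gap to the training error does not work, since both can be $\Omega(1)$. We prove that no other formula works either. For a convex Lipschitz loss in dimension $n$, SGD on a shuffled sample of size $n$ has excess risk $O(1/\sqrt n)$, yet *every* data-dependent risk bound that is valid for all hypotheses simultaneously assigns its output $\Omega(1)$ under some distribution. This persists for smooth losses and for sampling with replacement, where SGD fits the data and its gap is small. In high dimension it extends to every rate-optimal one-pass first-order method. We also give matching upper bounds for SGD: its best certifiable rate is $\Theta(n^{-1/4})$ for Lipschitz losses and $\Theta(n^{-1/3})$ for smooth losses.

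## 1 Introduction

Much of learning theory consists of guarantees that can be evaluated after training. One inspects the sample $S$ and a hypothesis $w$, computes a number $B(S,w)$, and invokes a theorem of the form

$$\text{with high probability over } S,\qquad \textsf{excess-risk}(w)\le B(S,w)\quad\text{for all } w. \tag{1}$$

Uniform convergence, margin bounds and sample compression have this form. For convex losses so does PAC-Bayes, through the posterior mean. Explanations by implicit bias aim at the same form. They seek a property of the pair $(S,w)$, such as small norm or flatness, that the learned solution has and that forces its risk to be small.

Koren et al. [14] found that SGD in stochastic convex optimization (SCO) resists the usual bounds. On certain non-smooth losses, one pass attains the optimal excess risk $O(1/\sqrt n)$ while leaving a constant training error. This *benign underfitting* defeats every bound that charges for the training error and the absolute generalization gap. Two possibilities remain. A bound of the form (1) need not charge for the training error at all. Also, the obstruction disappears for smooth losses [12] and for sampling with replacement [14], where both quantities are small. Could some other bound, known or not, account for SGD?

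Our main result is that none can, even if it is tailored to the loss and the step size and has unlimited computation. With step size $\eta\le1/\sqrt n$, every bound of the form (1) is $\Omega(\eta\sqrt n)$ at the SGD solution under some distribution. Thus the rate that [14] proves for the generalization gap holds for all bounds at once. For smooth losses we obtain $\Omega(\eta^2n)$. At the standard step size both are constant.

The problems themselves do admit good bounds: regularized empirical risk minimization can be certified at the optimal rate. The obstacle is the random order in which SGD reads the data. The classical analysis and stability analyses both assume that this order is independent of the sample, and our results do not contradict them. We show that the assumption cannot be replaced by any inspection of the finished run.

**Beyond SGD.** One might hope to repair the algorithm using momentum, adaptive steps or a different output rule. We show that this fails for every method that makes one first-order query per example. If its risk is $O(1/\sqrt n)$, then every bound of the form (1) is sometimes $\Omega(1)$ at its output.

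**How much can be certified.** Our lower bounds for averaged SGD are tight. We also consider orders that carry only $b$ random bits. At the standard step size, a union bound over the orders gives $O(\sqrt{b/n})$. The optimal guarantee turns out to be $\Theta(1/\sqrt n+b/n)$.

**Our techniques.** Following Shalev-Shwartz et al. [20] and Feldman [8], we add exponentially many convex penalties to a base problem, so that one of them is absent from the whole training set. We then replace that unseen penalty by one *aimed at the algorithm's output*. The randomness of the order lets us do so without changing the joint law of the population and the sample. A valid bound must hold in the resulting experiment, although it sees exactly what it saw in the original one.

### 1.1 Summary of main contributions

- **No risk bound certifies SGD.** Section 3 proves lower bounds of $\Omega(\eta\sqrt n)$ for Lipschitz losses and $\Omega(\eta^2n)$ for smooth losses, in dimension $n$, with or without replacement. We also show that:
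  - a malicious order can cause constant excess risk while being perfectly indistinguishable from a random one;
  - $b\le n$ random bits in the first half of the order already force $\Omega(\eta\sqrt n\cdot b/n)$.
- **General one-pass methods.** Section 4 extends the constant lower bound to all rate-optimal one-pass first-order methods.
- **Matching upper bounds.** Section 5 constructs valid bounds that attain the rates of Section 3 for averaged without-replacement SGD.

### 1.2 Additional related work

**Underfitting and overfitting in SCO.** The dimension needed for benign underfitting was reduced to polynomial by Schliserman et al. [19] and to nearly linear by Vansover-Hager et al. [22]. Ranade and Sahai [18] study a related effect in linear regression, and Burla and Livni [5] show that all exact empirical minimizers can fail. These results concern the errors an algorithm incurs. In our smooth example the training error, test error and gap are all small.

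**Limits of generalization bounds.** The closest work is by Dauber et al. [7]. They use the abundance of possible SGD outputs to rule out broad classes of implicit regularizers, and we use this abundance too. Their regularizers may depend on the distribution but not on the sample, whereas our bounds depend arbitrarily on the sample. Nagarajan and Kolter [16] rule out two-sided uniform convergence in certain classification problems. Bartlett and Long [3] rule out model-dependent bounds for least-norm interpolation. Gastpar et al. [9] consider arbitrary functions of the sample and hypothesis, and show that none is tight for all algorithms and distributions in overparameterized settings. In SCO, the works [11, 2] establish limits of particular information measures. To our knowledge, no earlier result excludes every bound of the form (1) for SGD in SCO.

**Tampering with randomness.** Shumailov et al. [21] introduced data-ordering attacks. Goldwasser et al. [10] plant computationally undetectable backdoors through a learner's randomness. The indistinguishability proved here is exact.

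## 2 Preliminaries

Let $W$ be the Euclidean unit ball of $\mathbb R^d$. A loss $f:\mathbb R^d\times Z\to\mathbb R$ is convex in its first argument and comes with a fixed subgradient oracle $g(w;z)$. It is *$G$-Lipschitz* if its subgradients on $W$ have norm at most $G$, and *$\beta$-smooth* if its gradient is $\beta$-Lipschitz on $\mathbb R^d$. For $S=(z_1,\dots,z_n)\sim D^n$, write

$$F_D(w)=\mathbb E_{z\sim D}f(w;z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad \mathcal E_D(w)=F_D(w)-\min_WF_D .$$

The letters $c,C$ denote positive universal constants.

A *schedule* is a sequence $\pi\in[n]^n$ drawn independently of $S$. The main cases are a uniform permutation, called a *shuffle*, and i.i.d. uniform entries, called sampling *with replacement*. SGD computes

$$w_1=0,\qquad w_{t+1}=\Pi_W\big(w_t-\eta\,g(w_t;z_{\pi(t)})\big).$$

It returns $\hat w=\sum_{t=1}^n\nu_tw_t$ for a fixed probability vector $\nu$ with $\sum_{t>3n/4}\nu_t\ge1/16$. This covers all suffix averages, the last iterate, and the weights $\nu_t\propto n-t+1$ that [14] uses for sampling with replacement. Throughout, $r=\min\{1,\eta\sqrt n\}$. For a $2$-Lipschitz loss and a fixed permutation, the classical analysis [17] gives

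$$\frac1n\sum_{t=1}^n\mathbb E\,\mathcal E_D(w_t)\le\frac1{2\eta n}+2\eta. \tag{2}$$

**Definition 1.** A function $B:Z^n\times W\to\mathbb R\cup\{\infty\}$ is a *$\delta$-valid bound* for $f$ if, for every distribution $D$,

$$\Pr_{S\sim D^n}\big[\mathcal E_D(w)\le B(S,w)\text{ for all }w\in W\big]\ge1-\delta .$$

The bound may depend on the loss, the algorithm and the law of the schedule. If it is symmetric in the examples, then $B(S,\hat w)$ has the same law under a shuffle as under the identity order. For symmetric bounds, our results on shuffles therefore apply to ordinary one-pass SGD.

For comparison, the regularized empirical minimizer $w_\lambda(S)$ with $\lambda=1/\sqrt n$ has expected excess risk $O(1/\sqrt n)$ [20]. By Markov's inequality, $B(S,w)=C/(\delta\sqrt n)+2\|w-w_\lambda(S)\|$ is a symmetric $\delta$-valid bound for $2$-Lipschitz losses.

## 3 A certification lower bound for SGD

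We now state the main result. Probabilities are over both the sample and the schedule.

**Theorem 1.** *Let $n$ be sufficiently large, $d=n$ and $\eta\ge2/n$. Run SGD with a shuffle or with replacement.*

1. *There is a $2$-Lipschitz convex loss such that, for every $\delta$-valid bound $B$, some distribution satisfies*
$$\Pr\big[B(S,\hat w)\ge c\min\{1,\eta\sqrt n\}\big]\ge1-\delta-C/n .$$
2. *There is a $2$-Lipschitz, $1$-smooth convex loss for which the same holds with $c\min\{1,\eta^2n\}$.*

Uniform convergence gives a valid bound within $\widetilde O(\sqrt{d/n})$ of the true excess risk [20], so the dimension is optimal up to logarithmic factors. The proof uses validity only on a finite family of distributions with a common optimal value. It therefore also applies to bounds on $F_D(w)$ itself. Appendix A contains the full proof, which we outline first.

*Proof (sketch).* Start from mean estimation with examples in $\{0,\pm e_1,\dots,\pm e_n\}$. SGD returns a weighted sum of the examples, with weights that depend on their positions. Exchanging an example $\pm e_j$ with a zero example at a suitable position moves coordinate $j$ of the output by about $r/\sqrt n$. Let $\sigma_j$ record whether the actual order gives the larger or the smaller value. Given the sample, $\sigma$ is a uniform sign vector, yet $\langle\sigma,\hat w\rangle/\sqrt n=\Omega(r)$. So a penalty in direction $\sigma$ is distributed like a penalty in a random direction, but it hurts the output. $\square$

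The following definition isolates what all our lower bounds need. Consider an algorithm that accesses the losses only through values and subgradients, at queries $w_1,\dots,w_n\in W$, and let $\pi$ denote all its randomness. A *base problem* is a $1$-Lipschitz convex loss $f_0$ with a distribution $D_0$ on a finite set. The *base run* uses a sample $X\sim D_0^n$.

**Definition 2.** An *$(\omega,L,\gamma)$-trap* consists of a random closed convex set $K\subseteq\mathbb R^d$ with finitely many values and an event $E$ with $\Pr[E]\ge1-\gamma$. Both are defined jointly with $(X,\pi)$ and satisfy the following in the base run.

- **(T1)** $K$ is independent of $X$, and a fixed minimizer $w^\circ\in W$ of the base population risk lies in every value of $K$.
- **(T2)** On $E$, we have $\operatorname{dist}(\hat w,K)\ge\omega$.
- **(T3)** If $K'$ is a copy of $K$ independent of everything else, then $\Pr[E\text{ and }w_t\notin\operatorname{int}K'\text{ for some }t]\le e^{-L}$.

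**Lemma 1.** *Suppose there is an $(\omega,L,\gamma)$-trap with $0<L\le n$, and let $h(s)=s$ or $h(s)=s^2/4$. Then there is a $2$-Lipschitz convex loss such that, for every $\delta$-valid $B$, some distribution satisfies*

$$\Pr\Big[B(S,\hat w)\ge\frac{L}{8n}\,h(\omega)\Big]\ge1-\delta-\gamma-3e^{-L/4}.$$

*If $h(s)=s^2/4$ and $f_0$ is $\frac12$-smooth, this loss is $1$-smooth.*

*Proof.* Put $M=\lceil e^{L/2}\rceil$ and $p=L/(8n)$. For a list $H=(K_1,\dots,K_M)$ of possible values of $K$, define a distribution $D_H$ as follows. Draw $x\sim D_0$ and a set $J\subseteq[M]$ that contains each index independently with probability $p$. The example is $z=(x,Q)$ with $Q=\bigcap_{j\in J}K_j$, where an empty intersection is $\mathbb R^d$. The loss is

$$f(w;(x,Q))=f_0(w;x)+h(\operatorname{dist}(w,Q)),$$

and its oracle adds a subgradient of the second term to the base oracle. Since $w^\circ\in Q$, the distance is at most $2$ on $W$. The second term is therefore convex and $1$-Lipschitz, and it is $\frac12$-smooth when $h$ is quadratic. The point $w^\circ$ minimizes every $F_{D_H}$, so

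$$\mathcal E_{D_H}(w)\ge p\,h(\operatorname{dist}(w,K_j))\qquad\text{for all }j\in[M],\ w\in W. \tag{3}$$

Draw $(X,\pi,K)$ as in the trap. Independently draw sets $J_1,\dots,J_n$ and a list $H$ of i.i.d. copies of $K$. Assemble $S$ from $X$, the $J_i$ and $H$. Given $H$, we have $S\sim D_H^n$, and $\pi$ is independent of $(H,S)$.

Let $j^\star$ be the least index outside $\bigcup_iJ_i$. Since $(1-p)^n\ge e^{-L/4}$, it fails to exist with probability at most $\exp(-e^{L/4})\le e^{-L/4}$. Obtain $H'$ from $H$ by replacing $K_{j^\star}$ with $K$, and set $H'=H$ if there is no such index.

By (T1), conditionally on $(X,J_1,\dots,J_n)$ the entries of $H'$ are still i.i.d. copies of $K$. The replacement does not change $S$. Hence $(H',S)$ has the same law as $(H,S)$, and in particular $S\sim D_{H'}^n$ given $H'$. By validity, with probability at least $1-\delta$,

$$B(S,w)\ge\mathcal E_{D_{H'}}(w)\qquad\text{for all }w\in W. \tag{4}$$

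By (T3), except with probability $\gamma+Me^{-L}\le\gamma+2e^{-L/2}$, the event $E$ holds and all base queries lie in the interior of every entry of $H$. The penalties then vanish near each query, so the run on $S$ coincides with the base run. Now (3), (4) and (T2) give $B(S,\hat w)\ge p\,h(\omega)$. This conclusion involves only $(S,\pi)$, so averaging over $H$ yields a fixed distribution $D_H$ as claimed. $\square$

The same coupling describes an attack.

**Corollary 1.** *For the loss of Theorem 1(1), there is a prior over distributions $D$ and a rule that chooses $\pi$ given $D$ and $S\sim D^n$, with two properties. First, $\mathcal E_D(\hat w)\ge cr$ with probability $1-C/n$. Second, averaged over the prior, $(S,\pi)$ has exactly the law it has when the schedule is drawn honestly. The same holds for the smooth loss with $cr^2$.*

*Proof.* Apply the proof of Lemma 1 to the trap of Appendix A. Take $D=D_{H'}$ and draw $\pi$ from its conditional law given $(H',S)$. $\square$

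### 3.1 Schedules with little randomness

A shuffle carries about $n\log n$ bits. For non-smooth losses much less is enough, and the form of the schedule is immaterial.

**Theorem 2.** *Let $n\ge4$, $\eta>0$ and $2\le b\le n$. Suppose that two independent draws of the schedule agree on their first $\lfloor n/2\rfloor$ entries with probability at most $2^{-b}$. Then there is a $2$-Lipschitz convex loss in dimension at most $n^2$ such that, for every $\delta$-valid $B$, some distribution satisfies*

$$\Pr\big[B(S,\hat w)\ge c\,r\,b/n\big]\ge1-\delta-4e^{-cb}.$$

For example, take a fixed order and swap each of its first $b=\lfloor n/4\rfloor$ adjacent pairs with probability $1/2$. The bound then knows every position in advance to within one step. At $\eta=1/\sqrt n$ it is still $\Omega(1)$.

The proof is in Appendix B. It borrows from [14] the idea of storing past examples in the iterate. Here SGD computes a hash of the order and then moves a distance $\Omega(r)$ in the direction given by the hash.

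## 4 General one-pass first-order methods

A *one-pass first-order method* reads a shuffled sample. At step $t$ it chooses $w_t\in W$ from the previous answers and its own coins, and receives $f(w_t;z_{\pi(t)})$ and $g(w_t;z_{\pi(t)})$. After $n$ steps it returns any $\hat w\in W$. Its memory and computation are unrestricted, but it has no other access to the loss.

**Theorem 3.** *Let $n$ be sufficiently large, let $d$ be sufficiently large in terms of $n$, and let $n^{-1/2}\le\varepsilon\le n^{-1/3}$. For every one-pass first-order method there is a $2$-Lipschitz convex loss for which at least one of the following holds.*

1. *Some distribution $D$ satisfies $\Pr[\mathcal E_D(\hat w)\ge\varepsilon/8]\ge1/4$.*
2. *For every $\delta$-valid $B$, some distribution satisfies*
$$\Pr\big[B(S,\hat w)\ge c\,(n\varepsilon^2)^{-3/2}\big]\ge3/4-\delta-C/n.$$

Suppose a method always has expected excess risk at most $C_0/\sqrt n$, where $C_0\ge1$. With $\varepsilon=64C_0/\sqrt n$, Markov's inequality excludes the first alternative, and the second gives a constant lower bound. Taking $\varepsilon=n^{-3/8}$ instead shows that no one-pass first-order method can be certified at a rate better than $n^{-3/8}$. We do not claim that this exponent is optimal.

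The proof is in Appendix C. Each gradient contains a weak signal and a noise vector indexed by a chain of earlier examples. To collect enough signal, the output must retain noise from long chains. Those chains almost never recur in an independent run, so they define a trap.

## 5 Matching upper bounds for SGD

In this section $2/n\le\eta\le1/\sqrt n$, so $r=\eta\sqrt n$. Put $\epsilon=1/(\eta n)$ and note that $\epsilon\ge1/\sqrt n\ge\eta$. For a permutation $\pi$, let $w_t^\pi$ be the iterates and $\bar w^\pi$ their uniform average. We drop the subscript $D$.

No valid bound can beat $\epsilon$. Indeed, for any $\eta$, the deterministic loss $-\min\{1,1/(2\eta n)\}\,w(1)$ keeps $w_t(1)\le1/2$, so the true excess risk is $\Omega(\min\{1,1/(\eta n)\})$.

We will use a standard calculation (cf. [4]). Let $x_t$ be the iterates of projected gradient descent from $0$ with step size $\eta$ and subgradients $\mathbb E_zg(\cdot;z)$. For a fixed $\pi$, monotonicity of subgradients gives

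$$\mathbb E\big[\|w^\pi_{t+1}-x_{t+1}\|^2\mid z_{\pi(1)},\dots,z_{\pi(t-1)}\big]\le\|w^\pi_t-x_t\|^2+16\eta^2.$$

Thus $\|w_t^\pi-x_t\|^2+16\eta^2(n-t)$ is a nonnegative supermartingale, and

$$\mathbb E\|w_t^\pi-x_t\|^2\le16r^2,\qquad \Pr\Big[\max_{t\le n}\|w_t^\pi-x_t\|\ge\lambda\Big]\le\frac{16r^2}{\lambda^2}. \tag{5}$$

**Theorem 4.** *Every $2$-Lipschitz convex loss has a symmetric $\delta$-valid bound such that, for all $D$ and every fixed permutation $\pi$,*

$$\mathbb E\,B(S,\bar w^\pi)\le C\Big(\frac1{\delta\eta n}+\eta\sqrt n\Big).$$

*If the loss is also $1$-smooth, $\eta\sqrt n$ can be replaced by $\eta^2n$.*

*Proof.* Let $\mu(S)$ be the average of $\bar w^\pi$ over all permutations. By convexity, (2) and (5), we have $\mathbb E\,\mathcal E(\mu)\le C\epsilon$ and $\mathbb E\|\bar w^\pi-\mu\|^2\le Cr^2$. By Markov's inequality, $B(S,w)=C\epsilon/\delta+2\|w-\mu\|$ is valid. This proves the first claim.

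For smooth losses, let $w^\star$ minimize $F$ over $W$, and set

$$\Psi(w)=F(w)-F(w^\star)-\langle\nabla F(w^\star),w-w^\star\rangle,\qquad \xi=2\|\nabla F(w^\star)-\nabla\widehat F(w^\star)\|.$$

The function $\Psi$ is nonnegative and $1$-smooth on $\mathbb R^d$. Hence $\|\nabla\Psi\|^2\le2\Psi$, which gives $\Psi(w)\le2\Psi(\mu)+\|w-\mu\|^2$. Also $\Psi(\mu)\le\mathcal E(\mu)$. Convexity of $\widehat F$ now yields, for every $w\in W$,

$$\mathcal E(w)\le\widehat F(w)-\min_W\widehat F+\|w-\mu\|^2+\big(2\mathcal E(\mu)+\xi\big).$$

The last term does not depend on $w$ and has mean $O(\epsilon)$. Replacing it by $C\epsilon/\delta$ defines a valid bound.

It remains to bound the training error. A gradient step of size at most $2$ on a convex $1$-smooth function is non-expansive [12]. Replacing one example therefore moves $\bar w^\pi$ by at most $4\eta$, so $\mathbb E[\widehat F(\bar w^\pi)-F(\bar w^\pi)]\le8\eta$. Moreover, $\widehat F(w^\star)-\min_W\widehat F\le\xi$. Together with (2), these bound the expected training error by $C\epsilon$. $\square$

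Theorems 1 and 4 and the linear example above determine the best certifiable risk of averaged one-pass SGD, at constant confidence:

| Losses | At step size $\eta$ | At the best step size |
|---|---|---|
| Lipschitz | $\Theta(\eta\sqrt n+1/(\eta n))$ | $\Theta(n^{-1/4})$ |
| Lipschitz and smooth | $\Theta(\eta^2n+1/(\eta n))$ | $\Theta(n^{-1/3})$ |

Theorem 2 is tight as well.

**Theorem 5.** *Let $\mathcal P$ be a set of at most $2^b$ permutations. Every $2$-Lipschitz convex loss has a $\delta$-valid bound such that, for all $D$ and every fixed $\pi\in\mathcal P$, with probability at least $1-\delta$,*

$$B(S,\bar w^\pi)\le C_\delta\Big(\frac1{\eta n}+\eta\sqrt n\cdot\frac bn\Big),$$

*where $C_\delta$ depends only on $\delta$.*

In particular, $\sqrt n$ random bits in the order cost nothing. Because of benign underfitting, this bound cannot rely on the training error. It uses the losses incurred along the run, after subtracting an affine minorant learned from the data. The proof is in Appendix D.

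## References

[1] I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.

[2] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization. ICML, 2024.

[3] P. L. Bartlett, P. M. Long. Failures of model-dependent generalization bounds for least-norm interpolation. JMLR, 2021.

[4] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

[5] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

[6] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.

[7] A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. NeurIPS, 2020.

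[8] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[9] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Fantastic generalization measures are nowhere to be found. ICLR, 2024.

[10] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[11] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT, 2023.

[12] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

[13] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC, 1989.

[14] T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. arXiv:2202.13361, 2022.

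[15] G. Lan, A. Nemirovski, A. Shapiro. Validation analysis of mirror descent stochastic approximation method. Mathematical Programming, 2012.

[16] V. Nagarajan, J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. NeurIPS, 2019.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] G. Ranade, A. Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032, 2026.

[19] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. arXiv:2401.12058, 2024.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

[21] I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.

[22] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

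[23] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Proof of Theorem 1

We construct a $(cr,cn,C/n)$-trap for a $\frac12$-smooth base problem. The two choices of $h$ in Lemma 1 then give the two parts of the theorem.

**The base problem.** Let $x=0$ with probability $1/2$, and otherwise let $x$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$. Put $\kappa=r/(2\sqrt n)$ and

$$f_0(w;x)=\frac{1-q}{2\eta}\|w\|^2-\frac\kappa\eta\langle x,w\rangle,$$

where $q\in\{1,1-1/n\}$ is chosen below. Both $(1-q)/\eta$ and $\kappa/\eta$ are at most $1/2$. So $f_0$ is $1$-Lipschitz and $\frac12$-smooth, and $w^\circ=0$ minimizes its expectation. If no projection occurs, then $w_{t+1}=qw_t+\kappa x_{\pi(t)}$ and

$$\hat w=\kappa\sum_{s=1}^na_sx_{\pi(s)},\qquad a_s=\sum_{t>s}\nu_tq^{t-1-s}\in[0,1]. \tag{6}$$

**Pairs of positions.** Let $m=\lfloor n/8\rfloor$ and $c_0=1/1280$. We choose $m$ disjoint pairs $(s,s')$ with $|a_s-a_{s'}|\ge c_0$.

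- If $\sum_{m<t\le3m}\nu_t\ge c_0$, take $q=1$ and the pairs $(s,s+3m)$ for $s\le m$. Then $a_s-a_{s+3m}\ge c_0$.
- Otherwise take $q=1-1/n$ and the pairs $(s,s+m)$ for $m<s\le2m$. Here $a_s\le q^ma_{s+m}+c_0$ and $a_{s+m}\ge q^n/16\ge1/64$. For large $n$ we have $1-q^m\ge1/10$, so $a_{s+m}-a_s\ge1/640-c_0=c_0$.

**Two counts.** Let $N_j$ be the number of steps whose example is $\pm e_j$. Call a pair a *$j$-pair* if one of its examples is $0$ and the other is $\pm e_j$. Let $A$ be the set of coordinates $j$ that have a $j$-pair. We claim that, with probability $1-C/n$,

$$\sum_jN_j^2\le4n\qquad\text{and}\qquad|A|\ge n/50. \tag{7}$$

Let $n_j\sim\mathrm{Bin}(n,1/(2n))$ count the examples $\pm e_j$ in $X$. Under a shuffle $N_j=n_j$, and with replacement $N_j\mid X\sim\mathrm{Bin}(n,n_j/n)$. In both cases $\mathbb EN_j^2\le5/4$ and $\mathbb EN_j^5\le C$.

Under a shuffle, $\Pr[j\in A]\to1-e^{-1/16}$. With replacement, $X$ contains $\pm e_j$ and at least $n/3$ zeros with probability $1-e^{-1/2}-o(1)$. Given such an $X$, each pair is independently a $j$-pair with probability at least $2/(3n)$. Since $(1-e^{-1/2})(1-e^{-1/12})>1/40$, both cases give $\mathbb E|A|\ge n/40$ for large $n$.

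For concentration we use the Efron–Stein inequality $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y^{(i)})_+^2$, where $Y^{(i)}$ resamples the $i$th independent variable. The variables are the $x_{\pi(t)}$ under a shuffle, and the $x_i$ and $\pi(t)$ with replacement. At most $2N_j$ variables contribute to $N_j$, and resampling one of them lowers $\sum_jN_j^2$ by at most $N_j^2$. This sum therefore has variance at most $2\sum_j\mathbb EN_j^5\le Cn$. Resampling a variable lowers $|A|$ by at most the number of steps it affects, which has second moment at most $2$. So $\operatorname{Var}|A|\le Cn$. Chebyshev's inequality proves (7).

Under (7), every unprojected iterate has norm at most $2\kappa\sqrt n=r\le1$, so (6) applies.

**The trap.** Generate $\pi$ by drawing $\pi^\circ$ from the same law and swapping the two entries of each pair according to independent fair coins. This preserves the law of the schedule. The numbers $N_j$ and the set $A$ depend only on $(X,\pi^\circ)$.

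For each $j\in A$, select its first $j$-pair $(s,s')$ and put $d_j=|a_s-a_{s'}|\ge c_0$. Set $\sigma_j=1$ if that pair's coin gives the larger of its two possible contributions to coordinate $j$ in (6), and $\sigma_j=-1$ otherwise. For $j\notin A$, let $\sigma_j$ be a fresh random sign.

Condition on $X$, $\pi^\circ$ and the unselected coins. Then $\sigma$ is uniform on $\{\pm1\}^n$. Under (7),

$$\hat w=\tilde w+\frac\kappa2\sum_{j\in A}\sigma_jd_je_j,$$

where $\tilde w$ is fixed by the conditioning and $\|\tilde w\|\le r$. With $\omega=c_0r/600$, this gives

$$\frac{\langle\sigma,\hat w\rangle}{\sqrt n}\ge\frac{\langle\sigma,\tilde w\rangle}{\sqrt n}+3\omega .$$

The first term on the right has conditional mean zero and variance at most $r^2/n$. Hence the event $E$ that (7) holds and $\langle\sigma,\hat w\rangle\ge2\omega\sqrt n$ has probability $1-C/n$.

Take $K=\{w:\langle\sigma,w\rangle\le\omega\sqrt n\}$. Then (T1) and (T2) hold. On $E$ all iterates have norm at most $r$. By Hoeffding's inequality, the probability in (T3) is at most $n\exp(-n\omega^2/(2r^2))\le e^{-cn}$. $\square$

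## B Proof of Theorem 2

**The base problem.** Put $k=\lfloor b/2\rfloor$, $m=\lfloor n/2\rfloor$ and $\kappa=r/(3\sqrt{nk})$. An example is an array $x=(x^j_t)_{j\le k,\,t\le n}$. Its entries are independent random signs for $t\le m$ and equal $1$ for $t>m$. The vector $w$ has coordinates $v^j_t$ and $y^j_t$ for $j\le k$ and $t\le n$. With the constants $y^j_0=\kappa$, define

$$f_0(w;x)=\frac\kappa\eta\sum_{j=1}^k\max_{t\le n}\Big\{\big|y^j_t-\tfrac12x^j_ty^j_{t-1}\big|-2v^j_t\Big\}.$$

Each maximum is $3$-Lipschitz in its own block, so $f_0$ has Lipschitz constant at most $3\kappa\sqrt k/\eta\le1$. Negating all $y$ coordinates has the same effect as negating every $x_1^j$. The population risk is therefore even in $y$, and by convexity it has a minimizer $w^\circ$ with $y=0$.

**The iterates.** Fix a block and omit $j$. Let $s_0=1$, and let $s_t$ be $s_{t-1}$ times the $t$th entry of the example used at step $t$. We claim that the iterate $w_t$ satisfies

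$$v_u=2\kappa\ \ (u<t),\qquad y_u=\kappa s_u/2\ \ (1\le u<t-1),\qquad y_{t-1}=\kappa s_{t-1},$$

with all other coordinates zero. This holds for $t=1$. Given the claim at time $t$, the terms of the maximum with $u<t$ are at most $3\kappa/2-4\kappa<0$, those with $u>t$ are zero, and term $t$ equals $\kappa/2$. So the loss is differentiable at $w_t$. The gradient step sets $v_t=2\kappa$ and $y_t=\kappa s_t$, and it halves $y_{t-1}$ if $t>1$. The squared norm stays at most $5nk\kappa^2<1$, so no projection occurs. The claim follows by induction.

**The hash.** Let $s=(s^j_m)_{j\le k}$. If two schedules differ within their first $m$ entries, their values of $s$ agree with probability $2^{-k}$ over $X$. Hence

$$\mathbb E_X\sum_{\sigma\in\{\pm1\}^k}\Pr[s=\sigma\mid X]^2\le2^{-b}+2^{-k}.$$

By Cauchy–Schwarz, the law of $s$ given $X$ has expected total variation distance at most $\frac12 2^{(k-b)/2}\le2^{-b/4}$ from uniform. This is the leftover hash argument [13]. A maximal coupling given $X$ produces a uniform sign vector $\sigma$, independent of $X$, such that $E=\{\sigma=s\}$ has probability at least $1-2^{-b/4}$.

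**The trap.** Put $\ell=\lfloor n/4\rfloor$ and $\rho=\kappa\sqrt{k\ell}\ge cr$. Let $u_\sigma$ be the unit vector with entry $\sigma_j/\sqrt{k\ell}$ at $y^j_t$ for $m<t\le m+\ell$, and zero elsewhere. Since $s^j_t=s^j_m$ for $t>m$,

$$\langle u_\sigma,w_t\rangle=\rho_t\,\frac{\langle\sigma,s\rangle}k,$$

where $0\le\rho_t\le\rho$ for all $t$, and $\rho_t\ge\rho/2$ for $t>3n/4$. On $E$ we therefore have $\langle u_\sigma,\hat w\rangle\ge\rho/32$.

Take $K=\{w:\langle u_\sigma,w\rangle\le\rho/64\}$. For an independent copy $\sigma'$, an iterate can lie outside the interior of $K'$ only if $\langle\sigma',s\rangle\ge k/64$. By Hoeffding's inequality, this has probability at most $e^{-k/8192}$. We have a $(\rho/64,\,k/8192,\,2^{-b/4})$-trap, and Lemma 1 completes the proof. $\square$

## C Proof of Theorem 3

Put $N=\lceil\sqrt n\rceil$, $k=\lceil1/(16\varepsilon^2)\rceil$, $\Delta=n^{-2}$, $\theta=n^{-3}$ and $\zeta=n^{-7}$. Base examples are uniform symbols $x\in[N]$.

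**Labels.** A *label* is a nonempty sequence of at most $n+1$ triples $(j,x,i)\in[n+1]\times[N]\times[n+1]$. The first triple has $j=1$, all later ones have $j\ge2$, and $j$ increases by $0$ or $1$ between consecutive triples. The *level* $\ell(u)$ and the *symbol* of a label $u$ are the entries $j$ and $x$ of its last triple. Its *parent* $u^-$ is obtained by deleting that triple. The index $i$ provides $n+1$ copies of each extension, so one copy always remains unused.

**The base problem.** Let $\xi$ have one coordinate $s$, a coordinate $v_j$ for each level, and a coordinate $y_u$ for each label. Let $d'$ be the total number of coordinates. Define affine functions

$$A_u(\xi)=\varepsilon s+v_{\ell(u)}+y_u\pm\theta y_{u^-}-\Delta\,\ell(u)=\langle a_u,\xi\rangle-\Delta\,\ell(u).$$

The sign is $+$ if $u^-$ has the same level as $u$, and $-$ otherwise. The $\theta$ term is omitted at level $1$. Note that $\|a_u\|\le2$. For a $d\times d'$ matrix $V$ with orthonormal columns, set

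$$f_0(w;x)=\frac12\max\Big\{-\varepsilon,\ \max_{u\text{ with symbol }x}A_u(V^\top w)\Big\}.$$

The oracle returns the gradient of a maximizing piece, with fixed tie-breaking. If this piece is $A_u$, we say that $u$ is *revealed*. The unit vector $w^\circ$ with $s=-1$ attains the minimum value $-\varepsilon/2$.

**Reduction to the span.** We use a random rotation, as in [23, 1]. Choose $V$ uniformly. Fix the algorithm's coins and a sequence of at most $n$ pieces, and let $Y$ be the span of their vectors $a_u$. If the algorithm is answered with these pieces, its next query or output $w$ depends on $V$ only through $V|_Y$. Given $V|_Y$, the matrix $V$ maps $Y^\perp$ by a uniformly random isometry into $(VY)^\perp$. Hence

$$\mathbb E\operatorname{dist}(V^\top w,Y)^2\le d'/(d-n).$$

The number of sequences depends only on $n$. For large $d$, Markov's inequality, a union bound and averaging give a fixed $V$ for which the following event $E_0$ has probability at least $1-1/n$. At every query and at the output, $V^\top w$ is within $\zeta$ of its projection

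$$\xi^\circ=\sum_{u\in R}\beta_ua_u,\qquad\|\xi^\circ\|\le1,$$

where $R$ is the set of labels revealed so far.

Suppose $R$ is closed under taking parents. Then $y^\circ$ is supported on $R$ and $\|y^\circ-\beta\|_1\le\theta\|\beta\|_1$. Since $\|y^\circ\|_1\le\sqrt n$, we get $\|\beta\|_1\le2\sqrt n$. As $v^\circ_j=\sum_{\ell(u)=j}\beta_u$, it follows that

$$s^\circ=\varepsilon\sum_jv^\circ_j,\qquad\sum_j\Big|v^\circ_j-\sum_{\ell(u)=j}y^\circ_u\Big|\le2\theta\sqrt n. \tag{8}$$

**Lemma 2.** *On $E_0$, a label of level at least $2$ is revealed only after its parent.*

*Proof.* Consider the first violation. A label $u$ with level $j\ge2$ and symbol $x$ is returned, while $u^-\notin R$. At this point $R$ is closed under taking parents and has fewer than $n$ elements. So $u\notin R$, and

$$A_u(\xi^\circ)=\varepsilon s^\circ+v_j^\circ-\Delta j.$$

Among labels with symbol $x$, the label $u$ maximizes the value at $\xi^\circ$ up to $4\zeta$. Comparing it with an unrevealed label of level $j-1$ gives $v_j^\circ-v^\circ_{j-1}\ge\Delta-\theta-4\zeta$. By (8), for large $n$,

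$$\sum_{\ell(p)=j}y^\circ_p-\sum_{\ell(p)=j-1}y^\circ_p\ge\Delta/2 .$$

Hence some $p\in R$ either has level $j$ and $y_p^\circ\ge\Delta/(2n)$, or has level $j-1$ and $-y_p^\circ\ge\Delta/(2n)$. The length of $p$ is at most $|R|$, so appending $(j,x,i)$ for a suitable $i$ gives an unrevealed label $u'$. Then $A_{u'}(\xi^\circ)-A_u(\xi^\circ)\ge\theta\Delta/(2n)>4\zeta$, a contradiction. $\square$

**A good output uses high levels.** If the base excess risk is at least $\varepsilon/8$ with probability at least $1/4$, the first alternative of the theorem holds. Otherwise, let $E$ be the event that $E_0$ holds and this excess risk is below $\varepsilon/8$. Then $\Pr[E]\ge3/4-1/n$.

On $E$, Lemma 2 shows that no label of level $n+1$ is revealed. Evaluating such a label at the output gives $2f_0(\hat w;x)\ge\varepsilon s^\circ-2/n$ for every $x$. The small excess risk therefore forces $s^\circ\le-1/2$, and (8) gives $|\sum_jv_j^\circ|\ge1/(2\varepsilon)$.

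By Cauchy–Schwarz, levels below $k$ contribute at most $\sqrt{k-1}\le1/(4\varepsilon)$ to this sum. Let $R^+$ be the set of revealed labels of level at least $k$. By (8), $\sum_{u\in R^+}|y^\circ_u|\ge1/(5\varepsilon)$. Since $|R^+|\le n$,

$$\big\|(y^\circ_u)_{u\in R^+}\big\|\ge\frac1{5\varepsilon\sqrt n}. \tag{9}$$

**The trap.** There are at most $(n+1)^N$ multisets $\tau$ of $n$ symbols. For each $\tau$, let $R^+_\tau$ be the set $R^+$ from an independent run on a shuffle of $\tau$. For the multiset of $X$, use the actual run instead. Given $X$, these sets are independent and their laws do not depend on $X$. Their union $U$ is therefore independent of $X$. Writing $y_u(w)$ for the corresponding coordinate of $V^\top w$, put

$$K=\big\{w:\|(y_u(w))_{u\in U}\|\le2\zeta\big\}.$$

Then (T1) holds, and (9) gives (T2) with $\omega=1/(6\varepsilon\sqrt n)$.

Let $U'$ be an independent copy of $U$. On $E$, a query can lie outside the interior of $K'$ only if some label of $U'$ is revealed. By Lemma 2, the first $k$ symbols of that label must then occur as a subsequence of the $n$ i.i.d. symbols read by the algorithm. The probability in (T3) is thus at most

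$$n(n+1)^N\binom nkN^{-k}\le n(n+1)^N\Big(\frac{en}{kN}\Big)^k\le e^{-k}$$

for large $n$, because $k\ge n^{2/3}/16$. We have an $(\omega,\,k,\,1/4+1/n)$-trap with $k\le n$. Since $k\omega/(8n)\ge c(n\varepsilon^2)^{-3/2}$, Lemma 1 gives the second alternative. $\square$

## D Proof of Theorem 5

Subtracting an affine minorant makes the loss nonnegative, which permits multiplicative concentration. Carmon et al. [6] use this idea with the tangent at the population minimizer. We need an observable minorant, so we use averaged tangents, as in the validation analysis of Lan et al. [15].

**The minorants.** Split $[n]$ into sets $I_1,I_2$ of size at least $n/3$. For $a\in\{1,2\}$, run one-pass SGD with step size $1/\sqrt n$ on the $m$ examples *outside* $I_a$, obtaining iterates $v_1,\dots,v_m$. Define

$$\ell_a(w;z)=\frac1m\sum_{s=1}^m\big(f(v_s;z)+\langle g(v_s;z),w-v_s\rangle\big),\qquad\varphi_a=f-\ell_a.$$

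The residual $\varphi_a$ is nonnegative and $4$-Lipschitz. Let $L_a$ and $\Phi_a$ be the expectations of $\ell_a$ and $\varphi_a$ over a fresh $z$, and put $\zeta_a=\min_WF-\min_WL_a\ge0$. Then $\Phi_a\le\mathcal E+\zeta_a$ on $W$.

Let $g_s$ be the gradient used at $v_s$, and $\bar g_s$ its conditional mean. We have

$$m\zeta_a\le\max_{w\in W}\sum_s\langle\bar g_s,v_s-w\rangle\le\max_{w\in W}\sum_s\langle g_s,v_s-w\rangle+\sum_s\langle\bar g_s-g_s,v_s\rangle+\Big\|\sum_s(\bar g_s-g_s)\Big\|.$$

The first term is at most $3\sqrt n$, by the regret bound for gradient descent. The second has mean zero, and the third has mean at most $2\sqrt n$. So $\mathbb E\zeta_a\le C/\sqrt n$.

Let $u_a$ be the gradient of the affine function $L_a$, so that $L_a(w)-\min_WL_a=\langle u_a,w\rangle+\|u_a\|$. Let $\hat u_a$ be the average gradient of $\ell_a(\cdot;z_i)$ over $i\in I_a$. Then $\mathbb E\|\hat u_a-u_a\|\le C/\sqrt n$.

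**The statistic.** For $\pi\in\mathcal P$, let $a(t)$ be the index with $\pi(t)\in I_{a(t)}$. Define the observable, nonnegative quantity

$$T(\pi)=\frac1n\sum_{t=1}^n\Big(\varphi_{a(t)}(w^\pi_t;z_{\pi(t)})+\langle\hat u_{a(t)},w^\pi_t\rangle+\|\hat u_{a(t)}\|\Big).$$

The example $z_{\pi(t)}$ is independent of the pair $(w_t^\pi,\ell_{a(t)})$. Also, on $W$,

$$\Phi_a(w)+\langle u_a,w\rangle+\|u_a\|=\mathcal E(w)+\zeta_a. \tag{10}$$

With (2), these facts give $\mathbb E\,T(\pi)\le C\epsilon$ for each fixed $\pi$.

Put $\rho=16r/\sqrt\delta$. Call $\pi$ *close* if $\max_t\|w_t^\pi-w_t^{\mathrm{id}}\|\le\rho$, where $\mathrm{id}$ is the identity order. By (5), each fixed $\pi$ is close with probability at least $1-\delta/2$.

**Validity.** Let $Y_t=\min\{\varphi_{a(t)}(w_t^\pi;z_{\pi(t)}),4\rho\}$, and let $\bar Y_t$ be its expectation over a fresh example in place of $z_{\pi(t)}$. Fix $\pi$ and $a$, and condition on the examples outside $I_a$. Along the steps with $a(t)=a$, the conditional mean of $Y_t$ given the past is $\bar Y_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

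$$\mathbb E\exp\Big(\frac1{4\rho}\sum_{t:\,a(t)=a}\big(\bar Y_t/2-Y_t\big)\Big)\le1.$$

Put $\Lambda=16\rho\,(b+\ln(4/\delta))$. By Markov's inequality and a union bound over $\pi$ and $a$, with probability at least $1-\delta/2$,

$$\sum_t\bar Y_t\le2\sum_tY_t+\Lambda\qquad\text{for all }\pi\in\mathcal P. \tag{11}$$

If $\pi$ is close, then $(\varphi_a(w_t^\pi;z)-4\rho)_+\le\varphi_a(w_t^{\mathrm{id}};z)$ for every $z$. Hence

$$\Phi_{a(t)}(w_t^\pi)\le\bar Y_t+\mathcal E(w_t^{\mathrm{id}})+\zeta_{a(t)}.$$

Combine this with (10), (11) and convexity. Every close $\pi\in\mathcal P$ then satisfies

$$\mathcal E(\bar w^\pi)\le2T(\pi)+\frac\Lambda n+\Xi,\qquad \Xi=\frac1n\sum_t\mathcal E(w_t^{\mathrm{id}})+\sum_{a=1}^2\big(\zeta_a+2\|\hat u_a-u_a\|\big).$$

The variable $\Xi$ is nonnegative, does not depend on $\pi$, and has mean $O(\epsilon)$. So $\Xi\le C\epsilon/\delta$ with probability at least $1-\delta/2$. It follows that

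$$B(S,w)=\frac\Lambda n+\frac{C\epsilon}\delta+\min\big\{2T(\pi):\ \pi\in\mathcal P\text{ is close and }\bar w^\pi=w\big\}$$

is $\delta$-valid, where an empty minimum is $\infty$.

Finally, a fixed $\pi\in\mathcal P$ is close and has $T(\pi)\le C\epsilon/\delta$ with probability at least $1-\delta$. On that event, $B(S,\bar w^\pi)\le C_\delta(\epsilon+rb/n)$. $\square$
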